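# The Price of Competing with Monotone Strategies in Adversarial First-price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best response in a first-price auction can always be taken monotone in the bidder's value, so the best monotone strategy in hindsight is the natural benchmark for a learning bidder. Han, Zhou, Flores, Ordentlich and Weissman showed that, when values and competing bids are arbitrary, the regret against this benchmark is at least $T/16$. Their positive results in this model concern Lipschitz strategies instead. We determine what can be guaranteed against the monotone benchmark itself. The minimax regret is $T/4+\widetilde\Theta(T^{1/3})$. The largest fraction of the benchmark that a bidder can guarantee is exactly one half, and the optimal additive error for this fraction is again $\widetilde\Theta(T^{1/3})$. Both constants come from one curve: whenever a monotone strategy earns $2p-p^2$ per round, a single policy earns $p-o(1)$ per round, and this is optimal for every $p$. These guarantees are achieved in polynomial time. The main tool is a chaining of pairs of bids, which shows that the linear regret disappears if the bidder may raise a rejected bid once.

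## 1 Introduction

Much of online display advertising is sold through first-price auctions. A bidder in such an auction must bid below her value, and the right amount of shading depends on competitors whom she cannot model reliably. She therefore needs to learn a map from values to bids while the auctions take place.

Han, Zhou, Flores, Ordentlich and Weissman [HZF+20] studied this problem with no distributional assumption on either the values or the highest other bid (HOB). They obtained an $\widetilde O(\sqrt T)$ regret against all 1-Lipschitz bidding strategies. They also considered the class of monotone strategies, and proved that the regret against it is linear in $T$.

The monotone class is the one that auction theory singles out. It contains a best response to every HOB distribution. When that distribution is discrete, as with reserve prices, the best response jumps, and Lipschitz strategies can be arbitrarily worse. For example, take $k$ increasing values extremely close to 1, and let the $i$-th appear $2^i$ times with HOB $1-2^{-i}$. A monotone strategy earns about $k$, while no 1-Lipschitz strategy earns more than about 2. Repeating this block shows that vanishing regret against Lipschitz strategies secures no constant fraction of the monotone benchmark.

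This leaves two questions. Can a bidder secure a constant fraction of the best monotone reward on every sequence? And exactly how much must she lose? We answer both.

### 1.1 Our Contributions

First, we determine the minimax regret against monotone strategies to second order: it is $T/4+\widetilde\Theta(T^{1/3})$. More generally, if the bidder's reward is multiplied by a fixed $\alpha\in[1,2]$ before the comparison, the minimax gap is $(1-\alpha/2)^2T+\widetilde\Theta(T^{1/3})$ (cf. Theorem 1). The optimal competitive ratio is therefore $1/2$. To our knowledge, no constant ratio was previously known.

Second, we find the whole trade-off between the two rewards. One policy attains the optimal curve at all of its points simultaneously (cf. Theorem 2).

Third, we identify the source of the impossibility. Once a monotone strategy has been learned as well as it can be, the remaining uncertainty in each round is between only two bids. A bidder credited with the better of two bids has regret $\widetilde\Theta(\sqrt T)$, and the upper bound improves when the rewards are small (cf. Theorem 3). The same idea gives the optimal ratio $1/(d+1)$ for additive monotone strategies of $d$ features (cf. Theorem 4).

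### 1.2 Related Prior Work

The closest work is [HZF+20]. Its Theorem 6 gives the $T/16$ lower bound through a bisection of the values, adapted from [HZW20]. Its Theorem 7 recovers sublinear regret when the values have densities bounded in $L_q$. We borrow the bisection, and also the principle that a *good expert* can replace two-sided continuity in a chain of experts; such chains go back to [CGGG17]. Other guarantees against general strategies assume i.i.d. HOBs [BGM+19, HZW20], i.i.d. values [KSS24], or HOBs of limited variation over time [HFY+25]. Approximate regret has been studied for bilateral trade [AFF22, DDFS25].

Playing two bids is a form of online list learning [MSTY23]. Hanneke, Moran, Schefler and Tsubari [HMST25] showed that monotone functions with $k+1$ labels are online $k$-list learnable for $k\ge2$. At a single scale, our Lemma 1 expresses the same phenomenon, with experts indexed by special rounds as in [BPS09]. A single scale gives an error of order $T^{2/3}$. Our sharper bounds require lists that are nested across scales. For comparison, online isotonic regression has linear regret with adversarial covariates and $\widetilde\Theta(T^{1/3})$ regret when the covariates are known in advance [KKM16].

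Our local learner is the Prod algorithm [CMS07] with several learning rates [GSE14], run on specialists [FSSW97]. Randomizing between two prices, and the equal-revenue distributions in our lower bounds, are standard in robust pricing [BS08, BQ09].

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\mathbb 1(\cdot)$ for an indicator. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts indicate dependence on a parameter. Tildes hide powers of $\log T$. Running time counts arithmetic operations and comparisons.

### 1.4 Organization

Section 2 states the model and the results. Section 3 constructs a policy that plays two bids. Section 4 converts it into policies that play one bid, and describes the hard sequences. Section 5 discusses extensions. The proofs are in the appendix.

## 2 Problem Formulation

Fix a horizon $T\ge8$ and an arbitrary sequence $(v_t,m_t)_{t\in[T]}$ in $[0,1]^2$. In round $t$ the bidder sees her value $v_t$, submits a possibly random bid $b_t\in[0,1]$, and then sees the HOB $m_t$. Her reward is
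$$r(b_t;v_t,m_t)=(v_t-b_t)\mathbb 1(b_t\ge m_t).$$
Let $\mathcal F_{\rm Mono}$ be the set of all nondecreasing $f:[0,1]\to[0,1]$. The rewards of the oracle and of the bidder are
$$\mathrm{OPT}=\sup_{f\in\mathcal F_{\rm Mono}}\sum_{t=1}^T r(f(v_t);v_t,m_t),\qquad U=\mathbb E\sum_{t=1}^T r(b_t;v_t,m_t).$$
The *minimax $\alpha$-regret* is
$$R_T(\alpha)=\inf_{\pi}\ \sup_{(v_t,m_t)}\ (\mathrm{OPT}-\alpha U),$$
where $\pi$ ranges over bidding policies. Thus $R_T(1)$ is the usual minimax regret, and $R_T(\alpha)=o(T)$ means that a $1/\alpha$ fraction of OPT can be guaranteed.

### 2.1 Main Results

**Theorem 1.** *For each fixed $\alpha\in[1,2]$ and all sufficiently large $T$,*
$$c_\alpha T^{1/3}\ \le\ R_T(\alpha)-\Big(1-\frac\alpha2\Big)^2T\ \le\ C_\alpha T^{1/3}\log^4T.$$
*For each fixed $\alpha>2$, we have $R_T(\alpha)\le C_\alpha\log^5T$. The upper bounds are attained by polynomial-time policies.*

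In particular, $R_T(1)=T/4+\widetilde\Theta(T^{1/3})$ and $R_T(2)=\widetilde\Theta(T^{1/3})$. All the leading terms can be attained by the same policy.

**Theorem 2.** *There is a polynomial-time policy such that, on every sequence,*
$$\mathrm{OPT}\le 2U-\frac{U^2}{T}+C\big(\sqrt U\log^{5/2}T+\log^5T\big).\tag{1}$$
*Conversely, for every policy and every $p\in[0,1]$, some sequence has*
$$U\le pT+1\qquad\text{and}\qquad \mathrm{OPT}\ge(2p-p^2)T-\sqrt{T\log T}-1.$$

Both theorems rest on the *two-bid game*. Here the bidder chooses a set $S_t$ of at most two bids and receives $\max_{b\in S_t}r(b;v_t,m_t)$. For bids below her value, this amounts to trying the lower bid first and raising it if it is rejected. The oracle still has one bid.

**Theorem 3.** *In the two-bid game there is a polynomial-time policy whose expected total reward $Y$ satisfies, on every sequence,*
$$\mathrm{OPT}\le Y+C\big(\sqrt Y\log^{5/2}T+\log^5T\big).$$
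*Every two-bid policy has worst-case regret $\Omega(\sqrt T)$.*

## 3 A Hierarchical Chaining of Pairs

Section 3.1 describes a monotone strategy by pairs of candidate bids. Section 3.2 gives the learner that chooses among pairs, and Section 3.3 chains these learners.

### 3.1 Two Candidate Bids Suffice

We first discretize. Put $L=\lceil\log_2T\rceil$, $N=2^L$ and $G=\{0,1/N,\dots,1-1/N\}$. Let $\underline v$ be the largest point of $G$ not exceeding $v$. The values with a common $\underline v$ form a *cell*. We use the surrogate rewards
$$\rho_t(b)=(\underline v_t-b)_+\mathbb 1(b\ge m_t),\qquad \rho_t(S)=\max_{b\in S}\rho_t(b).$$
Whenever one of our policies selects $b$, it submits $\min\{b,v_t\}$, which earns at least $\rho_t(b)$.

For $f\in\mathcal F_{\rm Mono}$, define $g(v)=\min\{\lceil Nf(v)\rceil/N,\ \underline v\}$. This is a nondecreasing map into $G$, and
$$\sum_{t=1}^T r(f(v_t);v_t,m_t)\le\sum_{t=1}^T\rho_t(g(v_t))+2.\tag{2}$$
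Indeed, if $f(v_t)\le\underline v_t$, then $g$ wins whenever $f$ does and gives up at most $2/N$. Otherwise $f$ earns at most $1/N$. From now on $g$ denotes an arbitrary such map. It can still jump inside a cell, at a location that no fixed grid resolves.

A *tile* of level $j\in\{0,\dots,L\}$ is a set $A=G\cap[i2^{-j},(i+1)2^{-j})$ with $0\le i<2^j$. Its length is $\ell(A)=2^{-j}$. Tiles of level $L$ are singletons, and every other tile has two *halves*. By convention, a singleton is its own only half.

A *node* $n$ is a set of one or two disjoint tiles, and $\cup n$ is their union. We write $n'\preceq n$ if every tile of $n'$ is contained in a tile of $n$. This is a partial order whose largest element is the *root* $\{G\}$.

**Definition 1 (Window).** A window is a set of rounds
$$W=\{t\in[t_1,t_2]:\ x\le v_t<x'\},\qquad x,x'\in G\cup\{\infty\}\cup\{v_1,\dots,v_{t_1}\}.$$

We name an endpoint $v_s$ by its index $s$. Windows then have $O(T^4)$ descriptions, all fixed in advance. Whether $t\in W$ is known before bidding in round $t$, and the intersection of two windows is a window.

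Fix a window $W$ and a family $\mathcal A$ of disjoint tiles covering $\{g(v_t):t\in W\}$. Let $A(t)\in\mathcal A$ be the tile containing $g(v_t)$. The *anchor* of a tile is the first $t\in W$ with $A(t)$ equal to that tile. Distinct anchors have distinct values.

For $t\in W$, consider the anchors $s\le t$. Let $t^-$ be the one with the largest value $v_s\le v_t$, and $t^+$ the one with the smallest value $v_s>v_t$. Either may be missing, but not both. Omitting a missing one, set
$$n_{\mathcal A}(t)=\{A(t^-),A(t^+)\}.$$

**Lemma 1.** *Let $\mathcal A'$ consist of the halves of the tiles of $\mathcal A$.*

1. *For every $t\in W$, we have $g(v_t)\in\cup n_{\mathcal A}(t)$ and $n_{\mathcal A'}(t)\preceq n_{\mathcal A}(t)$.*
2. *$W$ splits into at most $2|\mathcal A|$ windows, on each of which $n_{\mathcal A}$ is constant.*
3. *$W$ splits into at most $50|\mathcal A|$ windows, on each of which both $n_{\mathcal A}$ and $n_{\mathcal A'}$ are constant.*

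Suppose $\mathcal A$ consists of all $K$ tiles of length $1/K$. The rule $n_{\mathcal A}$ is then determined by the anchor times, which can be chosen in at most $(T+1)^K$ ways. Exponential weighting over these rules has two-bid regret $O(T/K+\sqrt{TK\log T})$, which is $\widetilde O(T^{2/3})$ at best. To improve this we use all scales together.

### 3.2 Specialists in the Presence of a Good Pair

The following subroutine chooses among $O(T^2)$ *options*. Option $o$ has reward $y_t(o)\in[0,B_t]$, where the ceiling $B_t\le2$ is known before the choice.

> **Algorithm 1: Specialist Prod.**
> A specialist is a triple $(W,o,\eta)$ consisting of a window description, an option, and a rate $\eta\in\{2^i:i\in\mathbb Z,\ |i|\le L+3\}$. Each starts with weight 1. In round $t$:
> 1. Call a specialist *awake* if $t\in W$ and $\eta B_t\le1/2$.
> 2. Draw an awake specialist with probability proportional to $\eta$ times its weight, and follow its option.
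> 3. Observe all rewards. Let $\bar y_t$ be the mean reward of the draw in step 2.
> 4. Multiply the weight of each awake specialist by $1+\eta(y_t(o)-\bar y_t)$.

Some specialist is always awake, since $[T]$ is a window.

**Lemma 2.** *If a specialist $(W,o,\eta)$ has $\eta B_t\le1/2$ for all $t\in W$, then*
$$\sum_{t\in W}(y_t(o)-\bar y_t)\le\frac{CL}\eta+\eta\sum_{t\in W}(y_t(o)-\bar y_t)^2.$$

We place one copy of the subroutine at each node.

> **Algorithm 2: Anchored Pair Chaining (APC).**
> The options of node $n$ are "stop" and all nodes $n'\prec n$. Its ceiling is $B_t(n)=(\underline v_t-\min\cup n)_+$. In round $t$:
> 1. Start at the root and follow the options drawn by the copies of Algorithm 1, until some node $n$ draws "stop".
> 2. Output $S(n)=\{\max A:A\in n\}$.
> 3. After seeing $m_t$, process all nodes from the bottom up. At node $n$, the option "stop" has reward $\rho_t(S(n))$ and the option $n'$ has reward $y_t(n')$. Let $y_t(n)$ be the mean reward of the draw at $n$, and update the copy at $n$.

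Thus $y_t(n)$ is the expected surrogate reward of a walk started at $n$. Such a walk outputs a subset of $\cup n$. All weights are deterministic functions of the observed sequence. There are $O(T^2)$ nodes, so a round takes $\widetilde O(T^8)$ operations.

A step of the walk may abandon one of the two tiles altogether. Consecutive pairs therefore need not be close, either as sets of bids or in reward. However, "stop" is never much worse than any other option. It is a good expert in the sense of [HZF+20].

We need both a multiplicative and an additive form of this property, and we treat them together through a shift $a\in\{0,1\}$.

**Definition 2 (Fine Tile).** A tile $A$ is $(a,\theta)$-fine on $W$ if it is a singleton, or if $\ell(A)\le\theta\big(a+(\underline v_t-\max A)_+\big)$ for all $t\in W$.

The halves of such a tile are $(a,\theta/2)$-fine. Since $\max A$ wins whenever a bid in $A$ does, fineness also gives
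$$a+\rho_t(b)\le(1+\theta)\big(a+\rho_t(\max A)\big)\qquad(b\in A,\ t\in W).\tag{3}$$
For an option or node $o$, and for the comparator $g$, write
$$Y_W^a(o)=\sum_{t\in W}(a+y_t(o)),\qquad \Gamma_W^a=\sum_{t\in W}\big(a+\rho_t(g(v_t))\big).$$

**Lemma 3.** *Let $\varepsilon,B\in[1/N,1]$ and $\theta\in(0,1]$. Let $n$ be a node and $W$ a window on which $B_t(n)\le B$. Suppose that either $\theta=1$ or the tiles of $n$ are $(a,\theta)$-fine on $W$. Then every option $o$ of $n$ satisfies*
$$Y^a_W(o)\le(1+\varepsilon)Y^a_W(n)+CLB\max\{1,\theta/\varepsilon\}.$$

The inequality holds trivially for $o=n$ as well.

### 3.3 A Chain of Nested Pairs

Halving the tiles doubles the number of windows in Lemma 1, and it halves the cost per window in Lemma 3. Every scale therefore costs the same.

**Lemma 4.** *Let $1/N\le\varepsilon\le\theta\le1$ and $B\in[1/N,1]$. Suppose that, on a window $W$, the tiles of $n$ are $(a,\theta)$-fine, $B_t(n)\le B$, and $g(v_t)\in\cup n$. Then*
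$$\Gamma^a_W\le(1+\varepsilon)^{L+2}\big(Y^a_W(n)+CL^2B\theta/\varepsilon\big).$$

Applied at the root with $a=1$, Lemma 4 already gives two-bid regret $\widetilde O(\sqrt T)$. Theorem 3 replaces $\sqrt T$ by $\sqrt Y$, which we need for $\alpha=2$. For this improvement we follow single-tile nodes for as long as possible, and open a pair only in cells where $g$ crosses the midpoint of a tile. Monotonicity allows only one such cell per tile. The details are in Appendix B.5.

## 4 From Two Bids to One

### 4.1 Rounding a Pair

Let $S=\{b,b'\}$ with $b\le b'$. Its *margins* are $u=(\underline v_t-b)_+$ and $w=(\underline v_t-b')_+$, so that $0\le w\le u\le1$. Given $p\in[0,1)$, put $\alpha=2(1-p)$. The *$p$-rounding* of $S$ selects $b$ with probability
$$\lambda=\min\Big\{1,\frac{u-w}{\alpha u}\Big\},$$
and selects $b'$ otherwise. If $u=0$, we take $\lambda=0$.

**Lemma 5.** *For every $m_t$, the expected surrogate reward $x$ of the $p$-rounding satisfies $\rho_t(S)\le\alpha x+p^2$. If moreover $p\le1/2$ and $\rho_t(S)>0$, then*
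$$\rho_t(S)+p^2(1-u)+(w-pu)^2\le\alpha x+p^2.\tag{4}$$

The lines $x\mapsto2(1-p)x+p^2$ are the tangents of $2x-x^2$. The policy for Theorem 2 runs APC and applies the $p_t$-rounding to its output. Here $p_1=0$, and $p_t$ is the average of the policy's own expected surrogate rewards in rounds $1,\dots,t-1$. These rewards are computable because the HOBs are observed.

### 4.2 Spending the Slack

For $\alpha<2$, Theorem 2 leaves an error of order $\sqrt T$, and the two-bid regret cannot be reduced. The improvement comes from the slack in (4), which vanishes only when $(u,w)=(1,p)$. Pairs at distance $\theta$ from this one have slack of order at least $\theta^2$ per round, while learning among them costs $\widetilde O(\sqrt{\theta T})$. The maximum of $\sqrt{\theta T}-\theta^2T$ is of order $T^{1/3}$.

To realize this bound, the bidder must also learn which distance $\theta$ to use, without paying $\sqrt T$ for that choice. We arrange for the slack to pay for the variance of this choice too.

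Fix $p\in(0,1/2]$ and $\beta=T^{-1/3}\le1/2$. The *hedged $p$-rounding* makes one change: when $u>1-\beta$ and $b$ is selected, it replaces $b$ by $\underline v_t-(1-\beta)$ with probability $\beta$. Define a reference reward and a bonus by
$$h_t=\begin{cases}1,&\underline v_t-m_t\ge1-\beta,\\ p,&\text{otherwise,}\end{cases}\qquad \xi_t(S)=\frac{p^2}8\Big(\psi+\beta(\rho_t(S)-h_t)^2\Big),$$
where $\psi=(1-u)+(w-p)^2\le2$.

**Lemma 6.** *For every $m_t$, the expected surrogate reward $x$ of the hedged $p$-rounding satisfies*
$$\rho_t(S)+2\xi_t(S)\le\alpha x+p^2+\beta^2.$$

Let $\xi_t(n)$ be the expected bonus of a walk started at $n$. It is computed from the bottom up, like $y_t(n)$.

> **Algorithm 3: The policy for $\alpha\in[1,2)$.**
> Set $p=1-\alpha/2$ and maintain all nodes as in APC. Run one more copy of Algorithm 1, whose options are all nodes, with rewards $y_t(n)+\xi_t(n)$ and ceiling 2. In each round, start the walk at the node drawn by this copy, and apply the hedged $p$-rounding to its output.

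### 4.3 Hard Sequences

Our lower bounds use the following form of the bisection in [HZF+20].

**Lemma 7.** *Let $Z_1,\dots,Z_T\in[0,1]$ be independent, and label each round $t$ "left" or "right" as a function of $Z_t$. Set $m_t=1-Z_t$. There are values $v_t\le1$, each determined by $Z_1,\dots,Z_{t-1}$, with the following properties.*

1. *Every policy has expected reward at most $\sup_{u\in[0,1]}u\,\mathbb P(Z_t\ge u)$ in round $t$.*
2. *Let $u_1,\dots,u_T\in[0,1]$ be chosen in hindsight. Suppose that they equal a common $u$ on left rounds, and are at most $u$ and nondecreasing in $t$ on right rounds. Then $\mathrm{OPT}\ge\sum_tu_t\mathbb 1(u_t\le Z_t)-1$.*

Taking $Z_t\in\{p,1\}$ gives the leading terms. The second-order terms have two different causes. For $\alpha<2$, the oracle gains a constant in each of order $T^{1/3}$ phases by adjusting its high bid. For $\alpha=2$, it gains by choosing between two low bids that rarely win.

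## 5 Further Discussions

### 5.1 Generalization to Several Features

Suppose that $v_t=1$ and that the bidder sees an arbitrary feature vector in $[0,1]^d$ before each round. The oracle uses a strategy $x\mapsto\sum_{i=1}^df_i(x_i)$ with values in $[0,1]$, where each $f_i$ is nondecreasing. Define OPT with respect to this class.

**Theorem 4.** *For fixed $d$, some policy satisfies $\mathrm{OPT}\le(d+1)U+\widetilde O(T^{2/3})$ on every sequence. For every $\alpha<d+1$, the minimax $\alpha$-regret is $\Omega(T)$.*

We do not claim that this policy is efficient or that its additive term is optimal.

### 5.2 Remaining Questions

The bid distributions of the policies in Theorems 1–3 depend only on the observed values and HOBs. Their guarantees therefore hold pathwise for the conditional expected rewards, even when the adversary reacts to earlier bids. They do rely on observing every HOB, and we do not know the second-order terms under censored feedback. The logarithmic factors are also open. Finally, our running time is polynomial but far from the practical $O(\sqrt T)$ per round achieved for Lipschitz strategies in [HZF+20].

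## Appendix A. Auxiliary Lemmas

For a nonempty finite set $P\subset[0,1]$, call a tile $A$ *far from $P$* if it is a singleton or $\ell(A)\le\operatorname{dist}(A,P)$. Subtiles of far tiles are far.

**Lemma 8 (Whitney decomposition).** *The maximal tiles far from $P$ partition $G$, and there are at most $6|P|L$ of them.*

*Proof.* Singletons are far, so the maximal far tiles form a partition. The tile $G$ is not far, so each maximal far tile is a half of a tile that is not far. A tile of length $\ell$ that is not far has its minimum in $(x-2\ell,x+\ell)$ for some $x\in P$. Hence each of the levels $0,\dots,L-1$ has at most $3|P|$ such tiles. ∎

**Lemma 9.** *Let $X$ be a sum of $T$ independent variables, each equal to $1$ with probability $q$, to $-1$ with probability $q$, and to $0$ otherwise. If $2qT\ge1$, then $\mathbb EX_+\ge\sqrt{2qT}/4$.*

*Proof.* Put $s=2qT$. Then $\mathbb EX^2=s$ and $\mathbb EX^4\le s+3s^2\le4s^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt s/2$. The claim follows by symmetry. ∎

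## Appendix B. Deferred Proofs

### B.1 Proof of Lemma 1

Give a missing $t^-$ the value $-\infty$ and a missing $t^+$ the value $+\infty$. We claim that
$$s\in W,\quad s\le t,\quad v_{t^-}\le v_s\le v_{t^+}\quad\Longrightarrow\quad A(s)\in n_{\mathcal A}(t).\tag{5}$$
Let $s_0\le s$ be the anchor of $A(s)$. By the definition of $t^\pm$, either $v_{s_0}\le v_{t^-}$ or $v_{s_0}\ge v_{t^+}$. In the first case, $g(v_{s_0})\le g(v_{t^-})\le g(v_s)$. The two outer terms lie in the tile $A(s)$, so $A(t^-)=A(s)$. The second case is symmetric, which proves (5).

Taking $s=t$ gives $g(v_t)\in\cup n_{\mathcal A}(t)$. Every anchor for $\mathcal A$ is also an anchor for $\mathcal A'$. Hence the anchors that define $n_{\mathcal A'}(t)$ have values in $[v_{t^-},v_{t^+}]$. By (5), their tiles are halves of tiles of $n_{\mathcal A}(t)$. This proves part 1.

A round $t\in W$ has $(t^-,t^+)=(s,s')$ exactly when three conditions hold:

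- $t\ge\max\{s,s'\}$, ignoring a missing anchor;
- $v_s\le v_t<v_{s'}$;
- $t$ precedes every anchor whose value lies strictly between $v_s$ and $v_{s'}$.

These rounds form a window, with $0$ as the endpoint in place of $-\infty$. Now insert the anchors, in order of time, into a sorted list that initially contains $\pm\infty$. Each insertion creates two new pairs of neighbors, and every $(t^-,t^+)$ is such a pair. This proves part 2.

Given $(t^-,t^+)$, each of the two anchors defining $n_{\mathcal A'}(t)$ is either missing or is the anchor of one of at most four halves. So each window for $\mathcal A$ meets at most 25 windows for $\mathcal A'$. Taking intersections proves part 3. ∎

### B.2 Proof of Lemma 2

Each multiplier is at least $1/2$, so the weights $\omega$ stay positive. In round $t$ the total weight changes by $\sum\eta\omega\,(y_t(o)-\bar y_t)$, summed over the awake specialists. This is zero by the definition of $\bar y_t$. The final weight of any specialist is therefore at most the number of specialists, which is at most $e^{CL}$. Take logarithms and use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. ∎

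### B.3 Proof of Lemma 3

Let $o^\star$ maximize $Y_W^a(o)$ over the options of $n$. Put $Y^\star=Y_W^a(o^\star)$, $Y=Y_W^a(n)$ and $D=Y^\star-Y$. We may assume $D>0$. We first show that
$$\sum_{t\in W}|y_t(o^\star)-y_t(n)|\le2\theta Y^\star+D\le2\theta Y+3D.\tag{6}$$
If $\theta=1$, the sum is at most $Y^\star+Y$, which suffices. Otherwise, put $H_t=(1+\theta)(a+y_t(\text{stop}))$. By (3), $H_t$ is at least both $a+y_t(o^\star)$ and $a+y_t(n)$. The sum in (6) is therefore at most
$$2\sum_{t\in W}H_t-Y^\star-Y\le2(1+\theta)Y^\star-Y^\star-Y=2\theta Y^\star+D.$$

Let $\gamma=\min\{1,\varepsilon/\theta\}/8$, and let $\eta$ be the largest power of two with $\eta B\le\gamma$. Then $1/(16N)<\eta\le N/8$, so $\eta$ is an available rate. The reward differences are at most $B$ in absolute value. Lemma 2 and (6) give
$$D\le\frac{CL}\eta+\gamma(2\theta Y+3D)\le\frac{CL}\eta+\frac{\varepsilon Y}4+\frac{3D}8.$$
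Rearrange and use $1/\eta<2B/\gamma$. ∎

### B.4 Proof of Lemma 4

Let $\mathcal A_0=n$, and let $\mathcal A_{k+1}$ consist of the halves of the tiles of $\mathcal A_k$. Then $|\mathcal A_k|\le2^{k+1}$, and the tiles of $\mathcal A_k$ are $(a,2^{-k}\theta)$-fine. Let $K\ge0$ be least with $2^{-K}\theta\le\varepsilon$. Then $K\le L$, and $2^{-k}\theta\ge\varepsilon/2$ for all $k\le K$.

Put $n_0(t)=n$ and $n_k(t)=n_{\mathcal A_k}(t)$ for $k\ge1$. By Lemma 1, $n_{k+1}(t)\preceq n_k(t)$. Define
$$Q_k=\sum_{t\in W}\big(a+y_t(n_k(t))\big)\quad(k\le K),\qquad Q_{K+1}=\sum_{t\in W}\big(a+\rho_t(S(n_K(t)))\big).$$
For $k<K$, split $W$ into at most $100\cdot2^k$ windows on which $n_k$ and $n_{k+1}$ are constant. On each of them, apply Lemma 3 at $n_k$ with parameter $2^{-k}\theta$. Summing gives
$$Q_{k+1}\le(1+\varepsilon)Q_k+CLB\theta/\varepsilon.$$
The same bound holds for $k=K$, using the option "stop". Finally, $g(v_t)\in\cup n_K(t)$, so (3) gives $\Gamma_W^a\le(1+\varepsilon)Q_{K+1}$. Combining these $K+2$ inequalities proves the lemma. ∎

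### B.5 Proof of the Upper Bound in Theorem 3

Throughout this proof $a=0$, and we omit it from $Y_W^a$ and $\Gamma_W^a$. Fix $\varepsilon\in[1/N,1/L]$.

**Boxes.** For tiles $A,V$ of the same level $j$, the *box* $W(A,V)$ consists of the rounds $t$ such that $\underline v_t\in V$ and $g$ maps the whole cell of $v_t$ into $A$. By monotonicity these cells are consecutive, so a box is a window. As $v$ increases, the level-$j$ tiles containing $\underline v$ and $g(v)$ only move upward. Hence there are at most $2^{j+1}$ nonempty boxes of level $j$.

For a nonempty box, $i=2^j(\min V-\min A)$ is a nonnegative integer, because $g(v)\le\underline v$. Put
$$B=(i+1)2^{-j},\qquad\theta=\frac1{\max\{1,i-1\}}.$$
Then $B_t(\{A\})\le B$ on the box, and $B\theta\le3\cdot2^{-j}$. If $i\ge2$, then $\underline v_t-\max A\ge(i-1)2^{-j}$, so $A$ is $(0,\theta)$-fine. If $i\le1$, then $\theta=1$. In both cases Lemma 3 applies at $\{A\}$ on any window inside the box.

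We visit boxes recursively, starting from $W(G,G)=[T]$. A box is *terminal* if $j=L$ or $\theta\le\varepsilon$; the first box is not terminal. A nonterminal box $W(A,V)$ is partitioned into two kinds of sets:

- at most four nonempty boxes $W(A',V')$, where $A'$ and $V'$ are halves of $A$ and $V$, which we visit next;
- the set $W'$ of rounds whose cell is mapped by $g$ into neither half of $A$.

By monotonicity, $W'$ involves at most one cell. In particular, it is a window.

**Terminal boxes.** Apply Lemma 3 to "stop", and then (3). This gives
$$\Gamma_W\le(1+\varepsilon)^2\big(Y_W(\{A\})+CLB\max\{1,\theta/\varepsilon\}\big).$$
The number $B=\max V+1/N-\min A$ is at most its value in the parent box. The parent is nonterminal, so $B\le6\cdot2^{-j}/\varepsilon$. The additive term is therefore at most $CL2^{-j}/\varepsilon$.

**Steps to child boxes.** For a child $W''=W(A',V')$ of a nonterminal box, Lemma 3 gives
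$$Y_{W''}(\{A'\})\le(1+\varepsilon)Y_{W''}(\{A\})+CL2^{-j}/\varepsilon.$$

**The exceptional cell.** We claim that
$$\Gamma_{W'}\le(1+\varepsilon)^{L+3}\big(Y_{W'}(\{A\})+CL^32^{-j}/\varepsilon\big).\tag{7}$$
If $i\ge2$, this follows from Lemma 4 at $\{A\}$.

Suppose $i\le1$, and let $x$ be the common value of $\underline v_t$ on $W'$. Intersect $A$ with the partition of Lemma 8 for $P=\{x\}$, and keep the tiles that contain some $g(v_t)$ with $t\in W'$. There are at most $6L$ of them. Each contains a point not exceeding $x\in G$. So each is a singleton, or lies below $x$ at a distance of at least its length. Thus all of them are $(0,1)$-fine on $W'$.

Lemma 1 splits $W'$ into at most $12L$ windows, each with a node $n\preceq\{A\}$ made of these tiles and containing the bids of $g$. On each window, apply Lemma 4 at $n$ and then Lemma 3 at $\{A\}$, both with $\theta=1$ and $B\le2^{1-j}$. Summing proves (7).

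**Summation.** Charge $CL^32^{-j}/\varepsilon$ to every visited box of level $j$. By induction from the terminal boxes upward, every visited box satisfies
$$\Gamma_W\le(1+\varepsilon)^{2L+3-j}\big(Y_W(\{A\})+\text{the charges of }W\text{ and its descendants}\big).$$
The charges total at most $CL^4/\varepsilon$. Let $Y_0=\sum_ty_t(\{G\})$. Since $\varepsilon\le1/L$, we obtain
$$\Gamma_{[T]}\le Y_0+C\big(\varepsilon LY_0+L^4/\varepsilon\big).$$
The policy does not depend on $\varepsilon$, so we may choose $\varepsilon=\min\{1/L,\ L^{3/2}/\sqrt{Y_0}\}\ge1/N$. With (2), this gives
$$\mathrm{OPT}\le Y_0+C\big(L^{5/2}\sqrt{Y_0}+L^5\big).\tag{8}$$
The true reward $Y$ is at least $Y_0$, which completes the proof. ∎

### B.6 Proof of Lemma 5

If $u=0$, both rewards vanish. Assume $u>0$. We have
$$\rho_t(S)=w\mathbb 1(b'\ge m_t)+(u-w)\mathbb 1(b\ge m_t),\qquad x=(1-\lambda)w\mathbb 1(b'\ge m_t)+\lambda u\mathbb 1(b\ge m_t).$$
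If $u-w\le\alpha u$, then $\alpha\lambda u=u-w$, and
$$\rho_t(S)-\alpha x=\Big(2pw-\frac{w^2}u\Big)\mathbb 1(b'\ge m_t)=\Big(p^2u-\frac{(w-pu)^2}u\Big)\mathbb 1(b'\ge m_t).$$
Since $u\le1$, this is at most $p^2$, and it gives (4) when $\rho_t(S)>0$. This case always applies if $p\le1/2$.

Otherwise $\lambda=1$ and $w<(1-\alpha)u$. Then $\rho_t(S)-\alpha x$ equals $0$, $w$ or $(1-\alpha)u$. Each is at most $1-\alpha=2p-1\le p^2$. ∎

### B.7 Proof of the Upper Bound in Theorem 2

Let $x_t\in[0,1)$ be the expected surrogate reward in round $t$, and let $X=\sum_tx_t$. Lemma 5 gives
$$y_t(\{G\})\le2(1-p_t)x_t+p_t^2=2x_t-x_t^2+(x_t-p_t)^2.$$
The running averages satisfy the standard identity
$$\sum_{t=1}^T\frac{t-1}t(x_t-p_t)^2=\sum_{t=1}^Tx_t^2-\frac{X^2}T.$$
Hence $Y_0\le2X-X^2/T+1+\log T$. The function $2X-X^2/T$ is increasing on $[0,T]$, and $X\le U\le T$. So we may replace $X$ by $U$. Substituting in (8) proves (1). ∎

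### B.8 Proof of Lemma 6

If $\rho_t(S)=0$, the claim follows from $2\xi_t(S)\le3p^2/4$ and $x\ge0$. Assume $\rho_t(S)>0$, and put $z=\underline v_t-m_t$. Then $\rho_t(S)=u$ if $z\ge u$, and $\rho_t(S)=w$ otherwise.

Let $x_0$ be the expected surrogate reward without the hedge. Since $(w-p)^2\le2(w-pu)^2+2p^2(1-u)^2$, we have $\psi\le2(1-u)+2(w-pu)^2$. Thus (4) gives
$$\rho_t(S)+p^2\psi/2\le\alpha x_0+p^2.\tag{9}$$

Let $E=\mathbb 1(1-\beta\le z<u)$. If $u>1-\beta$, then
$$\alpha(x-x_0)=\frac{u-w}u\,\beta\,\big[(1-\beta)\mathbb 1(z\ge1-\beta)-u\mathbb 1(z\ge u)\big].$$
If $u\le1-\beta$, then $x=x_0$ and $E=0$. In both cases,
$$\alpha(x-x_0)\ge\beta(u-w)E/2-\beta^2.\tag{10}$$

Finally, we claim that $\beta(\rho_t(S)-h_t)^2\le\psi+\beta(u-w)E$. There are four cases.

- If $z\ge u$ and $h_t=1$, then $(1-u)^2\le\psi$.
- If $z\ge u$ and $h_t=p$, then $u<1-\beta$, so $\beta\le\psi$.
- If $z<u$ and $h_t=p$, then $(w-p)^2\le\psi$.
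- If $z<u$ and $h_t=1$, then $E=1$ and $(1-w)^2\le(1-u)+(u-w)$.

Therefore $2\xi_t(S)\le p^2\psi/2+\beta(u-w)E/2$. Combine this with (9) and (10). ∎

### B.9 Proof of the Upper Bounds in Theorem 1

**The case $\alpha\ge2$.** We use (1). The maximum of $CL^{5/2}\sqrt U-U^2/T$ over $U\ge0$ is $O(T^{1/3}L^{10/3})$, which settles $\alpha=2$. For $\alpha>2$, the maximum of $CL^{5/2}\sqrt U-(\alpha-2)U$ is $O(L^5/(\alpha-2))$.

**The case $1\le\alpha<2$.** We analyze Algorithm 3. Let $\hat y_t$ and $\hat\xi_t$ be the means of $y_t(n)$ and $\xi_t(n)$ under its choice of starting node. Let $x_t$ be its expected surrogate reward.

*Step 1: the bonus pays for the variance.* Since $\xi_t(S)\le1/2$,
$$(\rho_t(S)+\xi_t(S)-h_t)^2\le2(\rho_t(S)-h_t)^2+2\xi_t(S)^2\le\frac{17}{p^2\beta}\,\xi_t(S).$$
Let $\eta$ be the largest power of two not exceeding $p^2\beta/68$. It is an available rate for large $T$. Inserting $h_t$ and using Jensen's inequality, we get for every node $n$
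$$\eta\big(y_t(n)+\xi_t(n)-\hat y_t-\hat\xi_t\big)^2\le\frac{\xi_t(n)+\hat\xi_t}2.$$
Lemmas 2 and 6 now give, for every window $W$ and node $n$,
$$\sum_{t\in W}\Big(y_t(n)+\frac{\xi_t(n)}2\Big)\le\sum_{t\in W}\Big(\hat y_t+\frac32\hat\xi_t\Big)+\frac{CL}\eta\le\sum_{t\in W}(\alpha x_t+p^2+\beta^2)+\frac{CL}{p^2\beta}.\tag{11}$$

*Step 2: long tiles have a large bonus.* Let $\mathcal A$ be the partition of Lemma 8 for $P=\{0,1-p\}$. By Lemma 1, $[T]$ splits into at most $24L$ windows $W$, each with a node $n\subseteq\mathcal A$ such that $g(v_t)\in\cup n$ on $W$. Fix one of them. Let $A$ be a longest tile of $n$, and put $\theta=\max\{\ell(A),\beta\}$. We claim that
$$\xi_t(n)/2+\beta^2\ge p^4\theta^2/576.\tag{12}$$
This is clear if $\theta=\beta$. Otherwise $A$ is not a singleton, so $\operatorname{dist}(A,P)\ge\theta$. Consider an output $b\le b'$ of a walk from $n$, and put $\Delta=\max\{b,\ |b'-(1-p)|\}$.

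If either bid lies in $A$, then $\Delta\ge\theta$. If not, both lie in the other tile of $n$. That tile is far from $\{0\}$, so $b'\le2b$. Then $1/2\le1-p\le b'+\Delta\le3\Delta$. In either case, $\Delta\ge\theta/6$.

Next we show that $\psi\ge p^2\Delta^2$. If $b'>\underline v_t$, then $w=0$ and $\psi\ge p^2$. Otherwise $b\le1-u$ and
$$|b'-(1-p)|\le(1-\underline v_t)+|w-p|\le(1-u)+|w-p|,$$
so $\Delta^2\le2\psi$. It follows that every output has bonus at least $p^2\psi/8\ge p^4\theta^2/288$, which proves (12).

*Step 3: chaining.* The tiles of $n$ are $(1,\theta)$-fine. Apply Lemma 4 with $a=B=1$ and $\varepsilon=c_0p^4\theta^2/L$, where $c_0$ is a small absolute constant. For large $T$ we have $1/N\le\varepsilon\le\theta$. Also $(1+\varepsilon)^{L+2}\le1+C\varepsilon L$ and $Y_W^1(n)\le2|W|$. If $c_0$ is small enough, it follows that
$$\sum_{t\in W}\rho_t(g(v_t))\le\sum_{t\in W}y_t(n)+\frac{p^4\theta^2}{576}|W|+\frac{CL^3}{p^4\beta}.$$
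Apply (12) and then (11), and sum over the at most $24L$ windows. With (2), we conclude that
$$\mathrm{OPT}\le\alpha U+p^2T+2\beta^2T+\frac{CL^4}{p^4\beta}.$$
Since $\beta=T^{-1/3}$ and $p=1-\alpha/2$, this is the claimed bound. ∎

### B.10 Proof of Lemma 7

Start with the interval $[1-1/T,1]$, and let $v_t$ be the midpoint of the current interval. After a left round keep the upper half, and after a right round keep the lower half.

The bid $b_t$ is independent of $Z_t$, and its reward is at most $(1-b_t)\mathbb 1(1-b_t\le Z_t)$. This proves part 1.

The value of a left round is below all later values, and the value of a right round is above all later values. Hence all left values lie below all right values, and the right values decrease with $t$. The map $v_t\mapsto1-u_t$ is therefore nondecreasing, and it extends to a member of $\mathcal F_{\rm Mono}$. This strategy wins exactly when $u_t\le Z_t$, and then earns at least $u_t-1/T$. This proves part 2. ∎

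### B.11 Proofs of the Lower Bounds in Theorems 1–3

Each construction uses Lemma 7. A lower bound on the expectation over the random sequence yields a fixed sequence with the same bound.

**Theorem 2.** Let $Z_t=1$ with probability $p$, and $Z_t=p$ otherwise. A round is left if $Z_t=1$. Taking $u_t=Z_t$ gives $\mathrm{OPT}\ge\sum_tZ_t-1$, and $\mathbb EZ_t=2p-p^2$. By Hoeffding's inequality, the claimed bound on OPT holds on an event of probability at least $1-T^{-2}$.

The bidder's total reward is at most the nonnegative quantity $\sum_t(1-b_t)\mathbb 1(1-b_t\le Z_t)$, whose mean is at most $pT$. Its conditional mean on that event is at most $pT/(1-T^{-2})\le pT+1$. Some sequence in the event therefore has $U\le pT+1$.

**Theorem 1 for $1\le\alpha<2$.** Set
$$p=1-\frac\alpha2,\qquad\kappa=\frac{e^{-1/p}}4,\qquad K=\big\lfloor(\kappa T/4)^{1/3}\big\rfloor,\qquad\tau=\lfloor T/K\rfloor,\qquad\delta=\frac1\tau.$$
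For large $T$ we have $K\ge1$ and $K^2/\tau\le2K^3/T\le\kappa/2$. In particular, $p+K\delta\le3/4$.

A round is left if $Z_t=1$, and the oracle takes $u_t=1$ on left rounds. The first $T-K\tau$ rounds use the two-point distribution above, with $u_t=p$ on right rounds. Each contributes at least $2p-p^2-\alpha p=p^2$ to the expected $\alpha$-regret.

The other rounds form $K$ phases of length $\tau$. In phase $k$, put $w=p+(k-1)\delta$, and let $Z_t\in\{w,w+\delta,1\}$ satisfy
$$\mathbb P(Z_t\ge w+\delta)=\frac w{w+\delta},\qquad\mathbb P(Z_t=1)=w.$$
The bidder earns at most $w$ per round in expectation. With $u_t=w$ on right rounds, $u_t\mathbb 1(u_t\le Z_t)$ has mean $2w-w^2$. The contribution per round is then at least
$$2w-w^2-\alpha w=p^2-(w-p)^2\ge p^2-(K/\tau)^2.$$
So each phase contributes at least $p^2\tau-\kappa/2$.

The oracle can do better. If no round of the phase has $Z_t=w$, it takes $u_t=w+\delta$ on the right rounds of that phase. These choices keep $u_t$ nondecreasing along the right rounds. The event has probability $(1+\delta/w)^{-\tau}\ge e^{-1/p}$. Given the event, each round is a right round with probability $1-w-\delta\ge1/4$. The expected extra gain is thus at least $e^{-1/p}\delta\tau/4=\kappa$ per phase. Altogether,
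$$R_T(\alpha)\ge p^2T+K\kappa/2-1,$$
which is the claimed bound for large $T$.

**Theorem 1 for $\alpha=2$.** Let $T\ge64$ and $q=T^{-1/3}/32$. Let $Z_t$ equal $1,\ 1/2,\ q$ with probabilities $q,\ q,\ 1-2q$, and let $N_1,N_2,N_3$ count these outcomes. A round is left if $Z_t\ge1/2$. The bidder earns at most $qT$ in expectation.

The oracle takes $u_t=q$ on right rounds, and the better of $u=1$ and $u=1/2$ on left rounds. Hence
$$\mathrm{OPT}\ge\frac{N_1+N_2}2+\frac{(N_1-N_2)_+}2+qN_3-1.$$
By Lemma 9,
$$R_T(2)\ge\frac{\sqrt{2qT}}8-2q^2T-1=\frac{15}{512}T^{1/3}-1.$$

**Theorem 3.** Let $Z_t$ be uniform on $\{1,1/2,1/4\}$, with counts $N_1,N_2,N_3$. A round is left if $Z_t=1$. To bound the bidder's reward, we may raise her value to 1 and round each margin up to the support of $Z_t$. The three pairs of distinct margins then earn $1/2$, $1/2$ and $5/12$ in expectation. So $\mathbb EY\le T/2$.

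The oracle takes $u=1$ on left rounds, and the better of $1/4$ and $1/2$ on right rounds. Hence
$$\mathrm{OPT}\ge N_1+\frac{N_2+N_3}4+\frac{(N_2-N_3)_+}4-1.$$
By Lemma 9, its expectation is at least $T/2+\Omega(\sqrt T)$. ∎

### B.12 Proof of Theorem 4

**Upper bound.** The oracle's margin can be written as $\sum_ig_i(x_i)$, where
$$g_i(x_i)=f_i(1)-f_i(x_i)+\frac1d\Big(1-\sum_jf_j(1)\Big).$$
Each $g_i$ is nonincreasing and takes values in $[0,1]$. Round each $g_i$ down to a multiple of $1/K$. This preserves every win and costs at most $d/K$ per round.

Apply the anchor construction to each coordinate, with the $K+1$ possible values of $g_i$ in place of tiles. The proof of (5) uses only monotonicity. It provides, in each round, numbers $w_i\le u_i$ with $g_i(x_i)\in\{w_i,u_i\}$. These numbers are determined by the anchor times and the features seen so far.

Create one expert for each of the $(T+1)^{d(K+1)}$ choices of anchor times. An expert selects a margin uniformly from the $d+1$ numbers
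$$\sum_iw_i,\quad u_1-w_1,\quad\dots,\quad u_d-w_d,$$
and bids one minus that margin. If its anchor times do not define a valid bid, it bids 1.

For the correct expert, the rounded oracle's margin is a sum of some of these numbers. When that margin wins, each of its summands also wins. This expert therefore earns at least a $1/(d+1)$ fraction of the rounded oracle's reward. Exponential weighting over $M$ experts has regret $O(\sqrt{T\log M})$, so
$$\mathrm{OPT}\le(d+1)U+\frac{dT}K+C(d+1)\sqrt{TdK\log T}.$$
Take $K=\lceil T^{1/3}\rceil$.

**Lower bound.** Fix $q\in(0,1)$, and let $s_i=q^{d-i}/(d+1)$ for $0\le i\le d$. Draw $Z_t\in\{s_0,\dots,s_d\}$ independently with $\mathbb P(Z_t\ge s_i)=s_0/s_i$, and set $m_t=1-Z_t$.

In coordinate $i$, run the bisection of Lemma 7, calling a round left when $Z_t=s_i$. Let $\zeta_i$ separate the left values from the right values in that coordinate. The strategy
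$$x\mapsto1-s_0-\sum_{i=1}^d(s_i-s_0)\mathbb 1(x_i\le\zeta_i)$$
belongs to the class and bids exactly $m_t$ in every round. Its expected reward per round is $\mathbb EZ_t=s_0(1+d(1-q))$, while the bidder's is at most $s_0$. If $\alpha<d+1$, a sufficiently small $q$ makes the $\alpha$-regret linear in $T$. ∎

## References

[AFF22] Y. Azar, A. Fiat, F. Fusco. An α-regret analysis of adversarial bilateral trade. NeurIPS, 2022.

[BGM+19] S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, J. Schneider. Contextual bandits with cross-learning. NeurIPS, 2019.

[BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[BQ09] M. Ball, M. Queyranne. Toward robust revenue management: competitive analysis of online booking. Operations Research, 2009.

[BS08] D. Bergemann, K. Schlag. Pricing without priors. Journal of the European Economic Association, 2008.

[CGGG17] N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.

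[CMS07] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[DDFS25] S. Di Gregorio, P. Dütting, F. Fusco, C. Schwiegelshohn. Nearly tight regret bounds for profit maximization in bilateral trade. arXiv:2509.22563.

[FSSW97] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[GSE14] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.

[HFY+25] Z. Hu, X. Fan, Y. Yao, J. Zhang, Z. Zhou. Learning to bid in non-stationary repeated first-price auctions. arXiv:2501.13358.

[HMST25] S. Hanneke, S. Moran, H. Schefler, I. Tsubari. Private list learnability vs. online list learnability. arXiv:2506.12856.

[HZF+20] Y. Han, Z. Zhou, A. Flores, E. Ordentlich, T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568.

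[HZW20] Y. Han, Z. Zhou, T. Weissman. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.

[KKM16] W. Kotłowski, W. Koolen, A. Malek. Online isotonic regression. COLT, 2016.

[KSS24] R. Kumar, J. Schneider, B. Sivan. Strategically-robust learning algorithms for bidding in first-price auctions. arXiv:2402.07363.

[MSTY23] S. Moran, O. Sharon, I. Tsubari, S. Yosebashvili. List online classification. COLT, 2023.
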